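# Global convergence of the Bregman regularized proximal point method for quasi-equilibrium problems is not a Borel property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no Borel condition on the data characterizes the monotone quasi-equilibrium problems that the Bregman proximal point method solves from every starting point. For each Bregman function and each bounded sequence of parameters, we construct a one-parameter family of strongly monotone, linearly constrained, uniquely solvable problems in $\mathbb R^7$ whose convergent members form a complete coanalytic set. For rational data the question is $\Pi^1_1$-complete. A nonsmooth family in $\mathbb R^{12}$ has the same set of convergent members for all separable Bregman functions and all bounded parameters. For the Euclidean method with a constant parameter, a single moving hyperplane suffices. Finally, for Bregman functions with Lipschitz gradient, convergence of the whole sequence remains non-Borel for semialgebraic problems that satisfy the hypotheses of Dias Júnior, Santos and Souza.

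*2020 Mathematics Subject Classification.* 90C30, 65K15, 03E15, 03D35.

*Key words and phrases.* Quasi-equilibrium problem, proximal point method, Bregman distance, coanalytic set, undecidability.

## 1. Introduction

Let $X\subset\mathbb R^n$ be closed and convex, let $f:X\times X\to\mathbb R$ vanish on the diagonal, and let $C$ assign to each $x\in X$ a nonempty closed convex set $C(x)\subset X$. The quasi-equilibrium problem (QEP) asks for a point $x^*\in C(x^*)$ with

$$f(x^*,y)\ge 0\qquad\forall y\in C(x^*).\tag{1.1}$$

For constant $C$ this is the equilibrium problem of Blum and Oettli [3]. For $f(x,y)=\langle F(x),y-x\rangle$ it is a quasi-variational inequality.

The proximal point method (PPM) obtains $x^{k+1}$ by solving the equilibrium problem on $C(x^k)$ for the bifunction

$$f_k(x,y)=f(x,y)+\gamma_k\langle\nabla\varphi(x)-\nabla\varphi(x^k),y-x\rangle,\tag{1.2}$$

where $\varphi$ is a Bregman function and $\{\gamma_k\}$ is positive and bounded. When $C$ is constant, $f$ is monotone and $\varphi=\frac12\|\cdot\|^2$, there is an exact criterion: the iterates converge if and only if a solution exists; see Rockafellar [19] and Iusem and Sosa [11]. Burachik and Kassay [4] treated other Bregman functions. Moving constraints were considered by Santos and Souza [21] in the Euclidean case, and by Dias Júnior, Santos and Souza [5] in the Bregman case. The main result of [5] states that all cluster points of $\{x^k\}$ solve (1.1), provided that the set

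$$S^*=\Big\{x\in\bigcap_{z\in X}C(z)\ :\ f(x,y)\ge0\ \ \forall y\in\bigcup_{z\in X}C(z)\Big\}$$

is nonempty.

This leaves two questions. First, which condition should replace $S^*\neq\emptyset$? In the test problem [5, Example 4.1] the sets $C(x)$ lie on different parallel lines, so $S^*$ is empty, and yet the method is reported to work. Second, if $S^*\ne\emptyset$, when does the whole sequence converge?

Our aim is to prove that neither question has an exact answer of the usual kind. Call the method *globally convergent* on a problem if it converges to a solution from every starting point. We construct a non-Borel set $W\subset[0,1]$ and four families of monotone problems, indexed by a real number $\theta$, on which the method is globally convergent exactly when $\theta\in W$.

- The first family is linearly constrained and strongly monotone, with unique solutions. It works for any given $\varphi$ and bounded $\{\gamma_k\}$, once one coefficient is taken large enough (Theorem 4.3).
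- The second has a linearly moving box and a nonsmooth strongly convex objective. It works simultaneously for all separable $\varphi$ and all bounded $\{\gamma_k\}$ (Theorem 4.4).
- The third has a piecewise affine strongly monotone operator and one moving linear equation. It works for the Euclidean method with a given constant parameter (Theorem 4.6).
- The fourth is semialgebraic and satisfies $S^*\neq\emptyset$. It works for all $\varphi$ with Lipschitz gradient on $X$ (Theorem 4.7).

Consequently, any sufficient condition of the form "there exist points, constants and continuous functions satisfying a Borel relation with the data" misses uncountably many convergent problems (Corollary 4.8).

Other sufficient conditions for methods with moving constraints are given by Nesterov and Scrimali [17] and by Jardim, Sagastizábal and Solodov [12]. Kapron and Samieefar [13] and Bernasconi et al. [1] proved PPAD-completeness results for quasi-variational inequalities, the latter for monotone operators. Those results concern the cost of finding a solution, whereas in our families a solution is known in advance.

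The closest earlier result that we know is due to Blondel, Bournez, Koiran and Tsitsiklis [2]: global convergence of continuous piecewise affine maps is undecidable. Undecidability leaves room for a characterization by a limit or by a continuous Lyapunov function. Our results exclude these as well.

Several ingredients are borrowed. The simulation of machines by piecewise affine maps comes from Moore [16] and Koiran, Cosnard and Garzon [15]. The link between recurring computations and branches of trees is as in Harel [7]. Unstable attracting equilibria go back to Vinograd [22]. Hempel, Goulart and Lygeros [8] realized piecewise affine maps as solutions of convex programs through differences of convex functions. Projection onto slowly turning rays is familiar from Hundal [10]. For non-Borelness as an impossibility statement in another field, see [6].

Section 2 collects definitions and known facts. Section 3 constructs $W$ and a family of piecewise affine maps. The main theorems are proved in Section 4, and Section 5 illustrates the mechanism.

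## 2. Preliminary

### 2.1. Quasi-equilibrium problems and Bregman distances

Every QEP constructed below satisfies the following conditions:

(P1) $f$ is continuous, $f(x,x)=0$, and $f(x,\cdot)$ is convex;

(P2) $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$;

(P3) $C$ has nonempty closed convex values in $X$ and is continuous for the Hausdorff distance.

These imply all assumptions made on $f$ and $C$ in [5], except $S^*\ne\emptyset$.

**Definition 2.1.** A *kernel* on $X$ is a function $\varphi$ that is strictly convex and continuously differentiable on an open convex set containing $X$. It is *separable* if $\varphi(x)=\sum_i\varphi_i(x_i)$. Its Bregman distance is

$$D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle .$$

All Bregman functions of [5] are kernels. The three tested there, namely the squared norm and the Burg and Shannon entropies, are separable. For compact $X$ we put

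$$\operatorname{osc}(\varphi)=\max_{x,y\in X}\|\nabla\varphi(x)-\nabla\varphi(y)\|_\infty .$$

We will use the three point identity

$$D_\varphi(z,x)-D_\varphi(z,y)-D_\varphi(y,x)=\langle\nabla\varphi(y)-\nabla\varphi(x),z-y\rangle.\tag{2.1}$$

### 2.2. Piecewise affine maps

A continuous map on a convex polyhedron is *piecewise affine* (PA) if it is affine on each member of a finite cover by polyhedra. It is *rational* if these polyhedra and affine maps have rational coefficients. PA maps are Lipschitz. Sums, compositions, maxima and minima of PA maps are PA. We write $t_+=\max\{t,0\}$.

**Lemma 2.2.** *A rational PA function on $[0,1]^d$ is the restriction of a difference $g^+-g^-$, where $g^\pm$ are maxima of finitely many rational affine functions.*

*Proof.* By [18], the function is a maximum of minima of its affine pieces. Such differences are stable under change of sign. They are stable under maxima because $\max\{a-b,c-d\}=\max\{a+d,c+b\}-(b+d)$. □

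### 2.3. Trees and coanalytic sets

A subset of a Polish space $Y$ is *analytic* if it is the projection of a Borel subset of $Y\times Z$ for some Polish space $Z$. Complements of analytic sets are *coanalytic*. A coanalytic set is *complete* if every coanalytic subset of $\{0,1\}^{\mathbb N}$ is its preimage under a continuous map. A complete coanalytic set is not analytic, and hence not Borel [14].

The effective counterpart, for sets of integers or rationals and computable reductions, is $\Pi^1_1$-*completeness*. A $\Pi^1_1$-complete set is not definable in first-order arithmetic. In particular, it is neither decidable nor recursively enumerable [20].

A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. It is *well-founded* if it has no infinite branch. The set of trees carries the product topology, and $\frown$ denotes concatenation.

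**Theorem 2.3** ([14, Theorem 27.1], [20, Chapter 16]).

i) *The set of well-founded trees is complete coanalytic.*

ii) *There are trees $R_0,R_1,\dots$ such that the relation $\sigma\in R_m$ is decidable and $\{m: R_m\text{ is well-founded}\}$ is $\Pi^1_1$-complete.*

## 3. A family of piecewise affine maps

We build a map on $[0,1]^6$. Four coordinates run a machine on a scale that shrinks to zero, and emit a signal whenever the machine advances along a tree. The other two coordinates turn a signal, however small, into an excursion of fixed size.

### 3.1. The machine

Let $\Sigma$ be a finite alphabet containing $\mathtt 0,\mathtt 1,\#,\diamond$ and the working letters of the machine described below. Fix a computable enumeration $\sigma^0,\sigma^1,\dots$ of the finite sequences, without repetitions. For $\alpha\in\Sigma^{\mathbb N}$, let $\mathcal T_\alpha$ be the tree consisting of:

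- the empty sequence;
- all $(0)^\frown\sigma$ such that $\alpha_{2i}=\mathtt 1$ whenever $\sigma^i$ is an initial segment of $\sigma$;
- all $(m+1)^\frown\sigma$ such that $\alpha_{2m+1}=\mathtt 1$ and $\sigma\in R_m$.

Membership in $\mathcal T_\alpha$ is decided by an algorithm that reads finitely many letters of $\alpha$.

For $c\in\Sigma$, choose increasing rational affine maps $\pi_c$ of $[0,1]$ onto pairwise disjoint subintervals, with $\pi_{\mathtt 0}(0)=0$. For a word $u=c_1\cdots c_l$ put $\pi_u=\pi_{c_1}\circ\dots\circ\pi_{c_l}$. Then

$$\operatorname{code}(\alpha)=\lim_{l\to\infty}\pi_{\alpha_0\cdots\alpha_l}(0)$$

defines a homeomorphism of $\Sigma^{\mathbb N}$ onto a Cantor set $\Theta\subset[0,1]$. Define

$$W=\{\operatorname{code}(\alpha):\ \mathcal T_\alpha\text{ is well-founded}\}\subset\Theta .$$

**Lemma 3.1.** *The set $W$ is complete coanalytic, and $W\cap\mathbb Q$ is $\Pi_1^1$-complete.*

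*Proof.* The map $\alpha\mapsto\mathcal T_\alpha$ is continuous, so $W$ is coanalytic. Given a tree $R$, let $\alpha$ have the letter $\mathtt 1$ at the positions $2i$ with $\sigma^i\in R$, and $\mathtt 0$ elsewhere. Then $\operatorname{code}(\alpha)$ depends continuously on $R$, and lies in $W$ exactly when $R$ is well-founded.

For rational $\theta$, the condition $\theta\in\Theta$ is arithmetical, and when it holds $\operatorname{code}^{-1}(\theta)$ is computable from $\theta$. Hence $W\cap\mathbb Q$ is $\Pi^1_1$. Given $m$, let $\alpha$ have $\mathtt 1$ at position $2m+1$ and $\mathtt 0$ elsewhere. Its code is a rational number computable from $m$, and it lies in $W$ exactly when $R_m$ is well-founded. Now apply Theorem 2.3. □

We use a deterministic machine with finitely many states and two stacks, each holding an element of $\Sigma^{\mathbb N}$. An instruction $(q,c,c')\to(q',u,u')$ applies in state $q$ when the top letters are $c,c'$. It replaces them by the finite, possibly empty, words $u,u'$ and enters state $q'$. If no instruction applies, the machine stops.

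One state $q_*$ is exceptional. In that state the machine overwrites the first stack with a fixed sequence $\alpha$, keeps the second stack, and enters a state $q_0$.

For $\sigma=(n_1,\dots,n_l)$ write $[\sigma]=\mathtt 1^{n_1}\mathtt 0\cdots\mathtt 1^{n_l}\mathtt 0$. The instructions can be chosen, independently of $\alpha$, so that the following holds.

(M) Started in $q_0$ with stacks $\alpha,\beta$, the machine reaches $q_*$ if and only if

$$\beta=[\sigma]\,\#\,\diamond^{j}\,\mathtt 1^n\mathtt 0\,\beta'\quad\text{for some }\sigma,j,n,\beta'\text{ with }\sigma^\frown(n)\in\mathcal T_\alpha .$$

On its first arrival at $q_*$ the second stack is $[\sigma^\frown(n)]\,\#\,\beta'$. The number of steps taken is at least $j$ and does not depend on $\beta'$.

Indeed, two stacks simulate the tape of a Turing machine [9]. The machine reads $\beta$ one letter at a time up to the end of the displayed pattern, and stops if the pattern is violated. It then runs the membership test in a finite work area kept on top of the stacks, taking letters from $\alpha$ as needed. If the test succeeds, it writes the required word and enters $q_*$. Otherwise it stops.

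**Lemma 3.2.** *There are rational PA maps $S_0,S_1:[0,1]^3\to[0,1]^3$ and $\kappa:[0,1]^3\to[0,1]$ such that $S_\theta=(1-\theta)S_0+\theta S_1$ has the following properties.*

i) *If $\theta\in W$, then $\kappa$ is eventually zero along every orbit of $S_\theta$.*

ii) *Fix $\theta\in\Theta\setminus W$. For all natural numbers $j_1,j_2,\dots$ there is an orbit along which $\kappa=1$ at times $0=k_0<k_1<\cdots$ and $\kappa=0$ at all other times. Here $k_i\ge j_i$, and $k_i$ depends only on $j_1,\dots,j_i$.*

*Proof.* For each state $q$ choose an increasing rational affine map $\iota_q:[0,1]\to[0,1]$, with pairwise disjoint ranges. For each instruction $(q,c,c')\to(q',u,u')$ and all $p,p'\in[0,1]$, set

$$G_\theta(\iota_q\pi_c\,p,\ \pi_{c'}p')=(\iota_{q'}\pi_u\,p,\ \pi_{u'}p').$$

For the exceptional state set

$$G_\theta(\iota_{q_*}p,\ p')=(\iota_{q_0}\theta,\ p').$$

This defines $G_\theta$ on a finite union $V$ of disjoint closed rectangles, and it is affine on each of them. Let $V_*$ be the rectangle belonging to $q_*$.

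Triangulate $[0,1]^2$ with rational vertices, compatibly with the rectangles. Extend $G_\theta$ by interpolation, with value $0$ at the vertices outside $V$. The extension maps the square into itself and is affine in $\theta$. Let $\chi$ interpolate the value $1$ at the vertices in $V_*$ and $0$ at all other vertices. For $(v,e)\in[0,1]^2\times[0,1]$ put

$$S_\theta(v,e)=\big(G_\theta(v),\ \min\{1,\,2e+\operatorname{dist}_\infty(v,V)\}\big),\qquad \kappa(v,e)=(\chi(v)-e)_+ .$$

Write $\theta=\operatorname{code}(\alpha)$.

i) Suppose that $\kappa>0$ infinitely often along an orbit. If at some time $e>0$ or $v\notin V$, then eventually $e=1$ and $\kappa=0$. Hence $e=0$ and $v\in V$ at all times, and $v\in V_*$ infinitely often.

Define $\operatorname{word}:[0,1]\to\Sigma^{\mathbb N}$ recursively by $\operatorname{word}(\pi_cp)=c\operatorname{word}(p)$, with $\operatorname{word}(p)=\mathtt{000}\cdots$ if $p$ is in the range of no $\pi_c$. Then $\operatorname{word}(\theta)=\alpha$. Associate with $(\iota_qp,p')$ the configuration with state $q$ and stacks $\operatorname{word}(p),\operatorname{word}(p')$. On $V$, one application of $G_\theta$ performs one step of the machine.

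We obtain a computation that visits $q_*$ infinitely often. By (M), each return to $q_*$ extends the stored sequence by one term and keeps it in $\mathcal T_\alpha$. So $\mathcal T_\alpha$ has an infinite branch, and $\theta\notin W$.

ii) Fix an infinite branch $(n_1,n_2,\dots)$ of $\mathcal T_\alpha$ and let

$$\beta=\#\,\diamond^{j_1}\mathtt 1^{n_1}\mathtt 0\,\diamond^{j_2}\mathtt 1^{n_2}\mathtt 0\cdots .$$

Start at $(\iota_{q_*}0,\operatorname{code}(\beta),0)$. By (M) the computation never stops. Both stacks are represented by their codes at all times, so $v$ stays in $V$ and $e$ stays zero. The assertions about the times $k_i$ follow from (M). □

### 3.2. Amplifying the signal

Write $z=(s,v,a,b)\in[0,1]\times[0,1]^3\times[0,1]\times[0,1]$. For $s>0$ let $\nu\in[0,1]^3$ have coordinates $\nu_i=\min\{v_i,s\}/s$. For $s=0$ let $\nu=0$. Define

$$T_\theta(z)=\Big(\frac s2,\ \frac s2S_\theta(\nu),\ \hat a,\ \hat b\Big),$$

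where

$$\hat a=\min\big\{\tfrac14,\ (2a-b)_++s\kappa(\nu)\big\},\qquad \hat b=\min\big\{1,\ 4a,\ 2b+(a-\tfrac18)_+\big\}.\tag{3.1}$$

We call $s\kappa(\nu)$ the *signal*.

If $G$ is PA on $[0,1]^3$, then $sG(v/s)$ is linear on the cone over each piece of $G$. Thus $T_\theta$ is a PA self-map of $[0,1]^6$. Moreover $T_\theta(0)=0$ and $T_\theta=(1-\theta)T_0+\theta T_1$, with $T_0,T_1$ rational.

A large proximal term may keep a coordinate from reaching its target in one step. The next definition describes this effect.

**Definition 3.3.** A *lag rule* is a family of functions $\ell_{k,i}:[0,1]^2\to[0,1]$, for $k\ge0$ and $1\le i\le6$, with the following property. For some $\delta\in(0,1]$, every value $t'=\ell_{k,i}(t,\tau)$ satisfies

$$t'=\tau,\quad\text{or}\quad t+\delta\le t'<\tau,\quad\text{or}\quad \tau<t'\le t-\delta .$$

A *lagged orbit* of $T_\theta$ is a sequence with $z_i^{k+1}=\ell_{k,i}\big(z_i^k,T_\theta(z^k)_i\big)$.

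Ordinary orbits correspond to $\ell_{k,i}(t,\tau)=\tau$. For any lag rule, $t'=\tau$ whenever $|t-\tau|\le\delta$, and

$$\min\{\tau,t+\delta\}\le t'\le\max\{\tau,t-\delta\}.\tag{3.2}$$

**Proposition 3.4.** *The origin is the only fixed point of $T_\theta$. For every lag rule the following hold.*

i) *If $\theta\in W$, every lagged orbit satisfies $\sum_k\|z^k\|<\infty$.*

ii) *If $\theta\in\Theta\setminus W$, some lagged orbit has $a_k>\frac18$ for infinitely many $k$.*

*Proof.* We first prove a claim about the last two coordinates:

$$\text{if the signal is eventually zero, then }(a_k,b_k)=(0,0)\text{ for all large }k.\tag{3.3}$$

By (3.2), $a_{k+1}\le\max\{\frac14,a_k-\delta\}$. After discarding finitely many terms, we may therefore assume that $a_k\le\frac14$ and that the signal is zero.

Suppose that $b_k<2a_k$ for all $k$. Then $\hat b_k\ge2b_k$, so $b_{k+1}\ge\min\{2b_k,b_k+\delta\}$. Boundedness forces $b_k=0$ for all $k$, and then $\hat b_k=0$ by (3.2). Hence $0<a_k\le\frac18$ and $\hat a_k=2a_k$. Thus $a_{k+1}\ge\min\{2a_k,a_k+\delta\}$ for all $k$, which contradicts boundedness.

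So $b_k\ge2a_k$ for some $k$. Then $\hat a_k=0$ and $\hat b_k\ge2a_k$, which gives

$$a_{k+1}\le(a_k-\delta)_+,\qquad b_{k+1}\ge2a_k\ge2a_{k+1}.$$

By induction, $a_k=0$ from some time on. From then on $\hat b_k=0$, so $b_k$ also vanishes after finitely many steps. This proves (3.3).

A fixed point has $s=0$ and $v=0$. By (3.3) it is the origin.

i) By (3.2),

$$s_{k+1}\le\max\{s_k/2,\ s_k-\delta\},\qquad v_i^{k+1}\le\max\{s_k/2,\ v_i^k-\delta\}.$$

Hence the first four coordinates and their targets eventually lie in $[0,\delta]$. From then on these coordinates are updated exactly. Either they vanish, or $s_{k+1}=s_k/2>0$ and $\nu^{k+1}=S_\theta(\nu^k)$. In both cases they decay geometrically, and the signal is eventually zero by Lemma 3.2 i). Now use (3.3).

ii) Start at $(\delta,\delta\nu^0,0,0)$, where $\nu^0$ begins the orbit of Lemma 3.2 ii) for numbers $j_i$ to be chosen. The first four coordinates are updated exactly. The signal equals $2^{-k}\delta$ at the times $k=k_i$ and is zero otherwise.

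Suppose that $j_1,\dots,j_i$ have been chosen and that $(a,b)=(0,0)$ at time $k_i$. At time $k_i+1$ we have $a>0$ and $b=0$. Consider the evolution of $(a,b)$ with no further signals. While $0<a\le\frac18$ and $b=0$, the targets are $(2a,0)$. So $a$ exceeds $\frac18$ after finitely many steps. By (3.3), $(a,b)$ then returns to $(0,0)$ at some time $K$ and stays there.

The number $K$ is determined by the lag rule and $j_1,\dots,j_i$. Choose $j_{i+1}>K$. Then $k_{i+1}>K$, so this excursion does occur, and $(a,b)=(0,0)$ at time $k_{i+1}$. Induction completes the proof. □

## 4. Bregman regularized PPM

We study the following method [5, Algorithm 3.2].

**Algorithm 4.1.**

Step 0: Fix a kernel $\varphi$, numbers $\gamma_k>0$ with $\Gamma:=\sup_k\gamma_k<\infty$, and $x^0\in X$.

Step 1: For $k=0,1,\dots$, find $x^{k+1}\in C(x^k)$ such that $f_k(x^{k+1},y)\ge0$ for all $y\in C(x^k)$, with $f_k$ as in (1.2).

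**Remark 4.2.** Step 1 has at most one solution, because $f_k(x,y)+f_k(y,x)<0$ for $x\ne y$. We omit the stopping test $x^{k+1}=x^k$, since the sequence is constant once that test is met.

Our compact examples lie in the unit cube. The method commutes with affine changes of coordinates, so a translation and a homothety place them inside the zone of any Bregman function. For the two entropies, translation to $[1,2]^n$ is enough.

Fix a rational $\varepsilon\in(0,1)$. Apply Lemma 2.2 to the coordinates of $T_0$ and $T_1$, and interpolate linearly in $\theta$. This gives convex PA functions $g^\pm_{\theta,i}$ on $\mathbb R^6$ with $T_\theta(z)_i=g^+_{\theta,i}(z)-g^-_{\theta,i}(z)$ on the cube. After adding a common constant, they are nonnegative there. The function

$$g_\theta(z,z')=\sum_{i=1}^6\max\big\{z_i'+2g^-_{\theta,i}(z),\ 2g^+_{\theta,i}(z)-z_i'\big\}$$

is jointly convex. It is a maximum of finitely many affine functions whose coefficients are affine in $\theta$. For $z\in[0,1]^6$,

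$$g_\theta(z,z')=\|z'-T_\theta(z)\|_1+\sum_{i=1}^6\big(g^+_{\theta,i}(z)+g^-_{\theta,i}(z)\big).\tag{4.1}$$

### 4.1. Linear constraints and arbitrary kernels

**Theorem 4.3.** *Let $X=[0,1]^7$. There are a constant $\lambda_0$ and constraint maps*

$$C_\theta(x)=\{y\in X:\ A_\theta y+B_\theta x\le c_\theta\},\qquad\theta\in\Theta,$$

*whose coefficients are rational affine functions of $\theta$, with the following properties. Each $C_\theta$ is $\varepsilon$-Lipschitz for the Hausdorff distance, and all its values contain $[0,1]^6\times[\varepsilon,1]$. Given any kernel and any bounded parameters, let*

$$f(x,y)=\langle x+\lambda e_7,\ y-x\rangle,\qquad\lambda\ge\lambda_0\big(1+\Gamma\operatorname{osc}(\varphi)\big).$$

*Then the QEP has a unique solution, and Algorithm 4.1 is globally convergent if and only if $\theta\in W$.*

*Proof.* Choose a rational $\eta>0$ such that, for every $\theta\in[0,1]$, the function $\eta g_\theta$ is $\varepsilon$-Lipschitz and at most $\varepsilon$ on $[0,1]^{12}$. For $x=(z,t)$ define

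$$C_\theta(x)=\{(z',t')\in X:\ t'\ge\eta g_\theta(z,z')\}.$$

This set has the stated form and contains the stated box. To pass from a point of $C_\theta(x)$ to a point of $C_\theta(\tilde x)$, it suffices to raise $t'$ by at most $\varepsilon\|x-\tilde x\|$. This gives the Lipschitz bound.

Put $\lambda_0=1+1/\eta$ and

$$\bar y(x)=(T_\theta(z),\bar t\,),\qquad\bar t=\eta g_\theta(z,T_\theta(z)).$$

By (4.1), every $y=(z',t')\in C_\theta(x)$ satisfies $t'-\bar t\ge\eta\|z'-T_\theta(z)\|_1$. Hence $\|y-\bar y(x)\|_1\le\lambda_0(t'-\bar t)$. For $x=x^k$ we obtain

$$f_k(\bar y(x),y)\ge\lambda(t'-\bar t)-\big(1+\Gamma\operatorname{osc}(\varphi)\big)\|y-\bar y(x)\|_1\ge0 .$$

Thus $x^{k+1}=\bar y(x^k)$.

The same estimate with $\gamma_k=0$ shows that $\bar y(x)$ solves the equilibrium problem for $f$ on $C_\theta(x)$. It is the only solution, by strong monotonicity. So the solutions of the QEP are the fixed points of $\bar y$. By Proposition 3.4, the only one is $(0,\eta g_\theta(0,0))$. Finally, $\{z^k\}$ is an arbitrary orbit of $T_\theta$, and the same proposition gives the equivalence. □

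### 4.2. One family for all separable kernels

In Theorem 4.3 the coefficient $\lambda$ depends on the method. One might therefore hope to avoid the difficulty by taking larger $\gamma_k$ or by switching to an entropy. The next family does not depend on these choices.

**Theorem 4.4.** *Let $X=[0,1]^6\times[0,1]^6$ and $C(u,z)=\{\varepsilon z\}\times[0,1]^6$. For $\theta\in\Theta$ let*

$$f(x,y)=h_\theta(y)-h_\theta(x),\qquad h_\theta(u,z)=g_\theta(u/\varepsilon,z)+\tfrac14\|(u,z)\|^2 .$$

*The origin is the unique solution of this QEP. Suppose that $\varphi$ is separable and $\{\gamma_k\}$ is any bounded positive sequence, or that $\varphi$ is any kernel and $\Gamma\operatorname{osc}(\varphi)<\frac12$. Then Algorithm 4.1 is globally convergent if and only if $\theta\in W$.*

*Proof.* Step 1 is the optimality condition for minimizing $h_\theta+\gamma_kD_\varphi(\cdot,x^k)$ over the compact set $C(x^k)$. So $x^{k+1}$ exists and $u^{k+1}=\varepsilon z^k$. By (4.1), $z^{k+1}$ minimizes over $z\in[0,1]^6$ the function

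$$\|z-T_\theta(z^k)\|_1+\tfrac14\|z\|^2+\gamma_kD_\varphi\big((\varepsilon z^k,z),x^k\big).$$

Fix $i$ and write

$$t=z_i^k,\quad t'=z_i^{k+1},\quad \tau=T_\theta(z^k)_i,\quad\Delta=\gamma_k\big(\partial_{6+i}\varphi(x^{k+1})-\partial_{6+i}\varphi(x^k)\big).$$

If $t'>\tau$, the left derivative in this coordinate gives $1+t'/2+\Delta\le0$. If $t'<\tau$, the right derivative gives $-1+t'/2+\Delta\ge0$. Therefore

$$t'>\tau\ \Rightarrow\ \Delta\le-1,\qquad\qquad t'<\tau\ \Rightarrow\ \Delta\ge\tfrac12 .\tag{4.2}$$

The same computation with $\gamma_k=0$ shows that $(\varepsilon z,T_\theta(z))$ is the minimizer of $h_\theta$ on $C(u,z)$. Since $0$ is the only fixed point of $T_\theta$, the origin is the only solution of the QEP.

If $\Gamma\operatorname{osc}(\varphi)<\frac12$, then (4.2) forces $t'=\tau$, and $\{z^k\}$ is an ordinary orbit.

Suppose instead that $\varphi$ is separable. The minimization then splits by coordinates, so $t'=\ell_{k,i}(t,\tau)$ for functions $\ell_{k,i}$ that do not depend on $x^0$. Also $\Delta=\gamma_k(\varphi'_{6+i}(t')-\varphi'_{6+i}(t))$. By uniform continuity there is $\delta\in(0,1]$, independent of $k$ and $i$, such that $|t'-t|<\delta$ implies $|\Delta|<\frac12$. Since $\varphi_{6+i}'$ is increasing, (4.2) says that $\{\ell_{k,i}\}$ is a lag rule.

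In both cases Proposition 3.4 gives the equivalence. □

### 4.3. One moving hyperplane

With no moving constraint, the Euclidean method converges on every solvable monotone problem. We now show that one moving linear equation already produces the set $W$. Such an equation passes only one number to the next subproblem, so we first convert $T_\theta$ into a scalar recursion.

**Lemma 4.5.** *For $\theta\in\Theta$ there are PA functions $\Phi_\theta:\mathbb R^{13}\to\mathbb R$, with a common Lipschitz constant, such that the recursion*

$$\xi_k=\Phi_\theta(\xi_{k-1},\dots,\xi_{k-13}),\qquad k\ge1,$$

*has zero as its only constant solution. All its solutions tend to zero if and only if $\theta\in W$.*

*Proof.* Choose an integer $L\ge1$ with $\|T_\theta(z)\|_\infty\le L\|z\|_\infty$ for all $\theta$ and $z$. Put

$$m_k=(-\xi_k)_+,\qquad Z_k=\big(\min\{1,m_k,(\xi_{k+i})_+\}\big)_{i=1}^6 .$$

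Thus a negative term announces a block of six data terms. Define the recursion by

$$\xi_k=\sum_{i=1}^6T_\theta(Z_{k-7-i})_i-\Big(\|T_\theta(Z_{k-7})\|_\infty-2L\sum_{j=1}^6m_{k-j}\Big)_+ .\tag{4.3}$$

The right side is a PA function of the preceding thirteen terms, Lipschitz uniformly in $\theta$. A constant sequence has $Z_k=0$, so zero is the only constant solution. Since $\|Z_k\|_\infty\le m_k$,

$$|\xi_k|\le L\sum_{i=0}^6m_{k-7-i}.\tag{4.4}$$

Call $k$ *marked* if $m_k>0$. If $k\ge1$ is marked, the bracket in (4.3) is positive, and hence

$$m_{k-7}>2\sum_{j=1}^6m_{k-j}.\tag{4.5}$$

In each residue class modulo $7$, therefore, either all indices are marked or only finitely many are. Let $N$ be the number of classes of the first kind.

If $N=0$, then $\xi_k$ is eventually zero by (4.4).

If $N\ge2$, let $l<l'$ be large consecutive marked indices. Then $l'<l+7$ and $l+7$ is marked. By (4.5), $m_{l'}<m_l/2$. So $m_k\to0$, and $\xi_k\to0$ by (4.4).

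If $N=1$, then for all large marked $l$ the recursion reads

$$\xi_{l+7}=-\|T_\theta(Z_l)\|_\infty,\qquad\xi_{l+7+i}=T_\theta(Z_l)_i\quad(1\le i\le6).\tag{4.6}$$

Hence $Z_{l+7}=T_\theta(Z_l)$. For $\theta\in W$, Proposition 3.4 gives $\xi_k\to0$.

Finally, let $\theta\notin W$ and take an ordinary orbit $\{z^k\}$ as in Proposition 3.4 ii). Use the initial values

$$\xi_{-12}=\dots=\xi_{-7}=0,\qquad \xi_{-6}=-\|z^0\|_\infty,\qquad \xi_{-6+i}=z_i^0\quad(1\le i\le 6).$$

By induction, (4.6) holds for $l=-6,1,8,\dots$, and $Z_{7k-6}=z^k$. So $\xi_k>\frac18$ infinitely often. □

**Theorem 4.6.** *Let $X=\mathbb R^{14}$, with coordinates $x_0,\dots,x_{13}$, and let*

$$C(x)=\{y:\ y_0=\varepsilon x_{13}\}.$$

*Let $\varphi=\frac12\|\cdot\|^2$ and $\gamma_k\equiv\gamma>0$. For $\theta\in\Theta$ there are strongly monotone PA operators $F_\theta$ such that the QEP with $f(x,y)=\gamma\langle F_\theta(x),y-x\rangle$ has the origin as its unique solution, and Algorithm 4.1 is globally convergent if and only if $\theta\in W$.*

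*Proof.* Let $\mathsf D$ be the delay operator, $(\mathsf D\xi)_k=\xi_{k-1}$. Put

$$w_j^k=\big((2-\mathsf D)^{12-j}\xi\big)_k,\qquad0\le j\le12 .$$

These polynomials in $\mathsf D$ have distinct degrees. Hence $w^k$ is an invertible linear function of $(\xi_k,\dots,\xi_{k-12})$. In these coordinates the recursion of Lemma 4.5 becomes

$$w_0^{k+1}=\Psi_\theta(w^k),\qquad2w_j^{k+1}-w_{j-1}^{k+1}=w_j^k\quad(1\le j\le12).\tag{4.7}$$

Here $\Psi_\theta$ is PA, vanishes at $0$, and has a Lipschitz constant $L'$ independent of $\theta$.

For rationals $\rho,\Lambda>0$ to be chosen, let $w(x)=(x_0/\rho,x_1,\dots,x_{12})$ and define

$$F_\theta(x)_0=\Lambda x_0,\qquad F_\theta(x)_j=w_j(x)-w_{j-1}(x)\quad(1\le j\le12),$$

$$F_\theta(x)_{13}=x_{13}+\varepsilon^{-1}\big(x_0-2\rho\,\Psi_\theta(w(x))\big).$$

Let $d=x-\tilde x$ and $\bar d=(d_1,\dots,d_{13})$. The form $\sum_{j=1}^{13}d_j^2-\sum_{j=2}^{12}d_jd_{j-1}$ is at least $c\|\bar d\|^2$ for some $c>0$. Therefore

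$$\langle F_\theta(x)-F_\theta(\tilde x),d\rangle\ge\Lambda d_0^2+\Big(c-\frac{2\rho L'}\varepsilon\Big)\|\bar d\|^2-\Big(\frac1\rho+\frac{1+2L'}\varepsilon\Big)|d_0|\,\|\bar d\| .$$

Choosing first $\rho$ small and then $\Lambda$ large makes every $F_\theta$ strongly monotone.

Step 1 is the triangular system

$$x_0^{k+1}=\varepsilon x_{13}^k,\qquad x_j^{k+1}+F_\theta(x^{k+1})_j=x_j^k\quad(1\le j\le13).$$

For $1\le j\le12$ these are the linear equations in (4.7), with $w^k=w(x^k)$. For $j=13$, using the first equation, we get

$$\varepsilon x_{13}^{k+1}=\rho\,\Psi_\theta(w^{k+1}).$$

Consequently (4.7) holds for all $k\ge1$. Conversely, every solution of (4.7) arises from the starting point with $w(x^0)=w^0$ and $\varepsilon x^0_{13}=\rho\Psi_\theta(w^0)$. The solutions of the QEP are the fixed points of Step 1. Both assertions now follow from Lemma 4.5. □

### 4.4. The whole sequence when $S^*\neq\emptyset$

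The next problems satisfy all hypotheses placed on the QEP in [5, Theorem 3.9]. They show in particular that the conclusion of that theorem cannot be strengthened to convergence.

**Theorem 4.7.** *There are a compact convex semialgebraic set $X\subset[0,1]^{10}$ and maps $C_\theta$, jointly semialgebraic in $(\theta,x)$, such that the QEP with $f\equiv0$ satisfies (P1)–(P3) and $S^*\ne\emptyset$, and the following holds. For $\theta\in\Theta$, every kernel with Lipschitz gradient on $X$, and all parameters, Algorithm 4.1 is globally convergent if and only if $\theta\in W$. If $\theta\notin W$, some generated sequence has infinitely many cluster points.*

*Proof.* Let $B$ be the closed disc inscribed in $[0,1]^2$, and let

$$Y=\{(r,w,\zeta):\ 0\le r\le1,\ w\in[0,r]^6,\ \zeta\in B\}.$$

Define $H_\theta(r,w,\zeta)=(r',w',\zeta')$ by

$$r'=r-\tfrac1{12}\|w\|^2,\qquad w'=r'\,T_\theta(w/r),$$

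with $w'=0$ if $r=0$. The point $\zeta'$ is obtained by rotating $\zeta$ about the centre of $B$ through the angle $2\arctan\|w\|$. Since $r/2\le r'\le r$, this is a continuous semialgebraic self-map of $Y$.

*Orbits of $H_\theta$.* Let $\omega^k=(r_k,w^k,\zeta^k)$ be an orbit. It is constant if $r_0=0$. Otherwise $z^k=w^k/r_k$ is an orbit of $T_\theta$. By telescoping, $\sum_k\|w^k\|^2\le12r_0$. The increments of $r_k$ and $\zeta^k$ have norm at most $\|w^k\|$. Hence

$$\sum_k\|\omega^{k+1}-\omega^k\|^2\le6\sum_k\|w^k\|^2\le72r_0 .\tag{4.8}$$

If $\theta\in W$, then $\sum_k\|w^k\|<\infty$ by Proposition 3.4, so $\{\omega^k\}$ converges.

If $\theta\notin W$, take $z^0$ with $z^k\not\to0$, any $r_0\in(0,1]$, and $\zeta^0\in\partial B$. We claim that $\sum_k\|w^k\|=\infty$. Otherwise the identity $r_{k+1}/r_k=1-\frac1{12}\|w^k\|\|z^k\|$ would give $\inf_kr_k>0$, and then $z^k\to0$. So the rotation angles tend to zero and have infinite sum. Every point of $\partial B$ is therefore a cluster point of $\{\zeta^k\}$.

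*The problem.* Put $X=\{t(1,\omega):0\le t\le1,\ \omega\in Y\}$ and

$$C_\theta\big(t(1,\omega)\big)=\big\{t'(1,H_\theta(\omega)):\ 0\le t'\le\min\{1,2t\}\big\}.$$

This is a segment from $0$ to an endpoint that depends continuously on the point of $X$. So (P3) holds and $0\in S^*$.

The iterate $x^{k+1}$ minimizes $D_\varphi(\cdot,x^k)$ on $C_\theta(x^k)$. As long as the iterates are nonzero, $x^k=t_k(1,\omega^k)$ for an orbit $\{\omega^k\}$ of $H_\theta$. Write $E(x)=D_\varphi(0,x)$. By (2.1),

$$E(x^k)-E(x^{k+1})\ge D_\varphi(x^{k+1},x^k),\tag{4.9}$$

with equality if $x^{k+1}$ is not an endpoint of the segment. Identity (2.1) also shows that $E$ is strictly increasing along rays from $0$.

*The case $\theta\in W$.* If an iterate is zero, so are all later ones. Otherwise $\{\omega^k\}$ converges, and $\{E(x^k)\}$ converges by (4.9). All cluster points lie on one ray and have the same value of $E$. Hence $\{x^k\}$ converges. Its limit $x$ satisfies $x\in C_\theta(x)$, so it is a solution.

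*The case $\theta\notin W$.* Denote the first coordinate of $x\in X$ by $t(x)$. Choose $t_0\in(0,1)$ so small that

$$\max_{t(x)=t_0}E(x)<\min_{t(x)=1}E(x).\tag{4.10}$$

Define positive constants $c$ and $t_*$ by

$$2c=\min_{t(x)=t_0}E(x),\qquad t_*=\min_{E(x)\ge c}t(x).$$

By compactness and strict convexity there is $c'\in(0,c]$ such that $D_\varphi(y,x)\le c'$ implies $\|y-x\|<t_*$ on $X$. Let $L$ be a Lipschitz constant of $\nabla\varphi$ on $X$. Take the nonconvergent orbit $\{\omega^k\}$ found above, with $36Lr_0\le c'$. By (4.8), the numbers $d_k=\frac L2\|\omega^{k+1}-\omega^k\|^2$ have sum at most $c'$.

Start at $x^0=t_0(1,\omega^0)$. We prove by induction that

$$E(x^k)\ge2c-\sum_{j<k}d_j .$$

This holds for $k=0$. If it holds up to $k$, then $E(x^k)\ge c$, so $t_k\ge t_*$. Since $t_k(1,\omega^{k+1})\in C_\theta(x^k)$,

$$D_\varphi(x^{k+1},x^k)\le d_k\le c' .$$

Thus $|t_{k+1}-t_k|<t_*$, which gives $0<t_{k+1}<2t_k$. Also $t_{k+1}<1$, by (4.9) and (4.10). So equality holds in (4.9), and the induction continues.

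We conclude that $t_k\ge t_*$ for all $k$. Since $\{\zeta^k\}$ has infinitely many cluster points, so does $\{x^k\}$. □

### 4.5. Convergence criteria

We can now answer the two questions of the introduction.

**Corollary 4.8.** *Consider any family in Theorems 4.3, 4.4, 4.6 and 4.7, with a kernel and parameters allowed there.*

i) *The set of $\theta\in\Theta$ for which Algorithm 4.1 is globally convergent is complete coanalytic. In particular, it is not Borel.*

ii) *Let $Z$ be a Polish space and $\mathcal B\subset\Theta\times Z$ a Borel set. Suppose that the existence of $p\in Z$ with $(\theta,p)\in\mathcal B$ implies global convergence. Then there are uncountably many globally convergent instances for which no such $p$ exists.*

iii) *Deciding global convergence for rational $\theta\in\Theta$ is $\Pi^1_1$-complete.*

*For the family of Theorem 4.4, the same statements hold for the property that some separable kernel and some bounded parameters give global convergence.*

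*Proof.* In every case the set in question is $W$. Parts i) and iii) follow from Lemma 3.1. In ii), the projection $P$ of $\mathcal B$ is an analytic subset of $W$. If $W\setminus P$ were countable, $W$ would be analytic, which is false. □

**Remark 4.9.** In part ii) one may take $Z=\mathbb R^{\mathbb N}\times\mathcal C(X\times X)^{\mathbb N}$, where $\mathcal C$ denotes continuous real functions with locally uniform convergence. This covers conditions asserting the existence of points, constants and continuous merit functions subject to countably many closed inequalities. The condition $S^*\neq\emptyset$ is of this type.

The family in Theorem 4.3 lies on a line segment in the finite-dimensional space of data $(A,B,c)$. Hence the globally convergent data form a non-Borel subset of that space.

**Remark 4.10.** The results concern convergence from every starting point, as does the theorem of [5]. The bad starting points that we construct are special. We make no claim about convergence from almost every point, or about convergence that is uniform in the starting point. Theorem 4.4 does not cover nonseparable kernels with large parameters; for these we rely on Theorem 4.3, where $\lambda$ depends on the method.

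There is no conflict with smallness conditions such as that of [17], which compare the motion of the projections onto $C(x)$ with the condition number of the operator. Theorem 4.3 controls only the Hausdorff distance, and in Theorem 4.6 the condition number grows as $\varepsilon\to0$.

## 5. An illustration

**Example 5.1.** Consider the problem of Theorem 4.4 with $\varphi=\frac12\|\cdot\|^2$ and $\gamma_k\equiv\gamma$. Its lag rule is

$$\ell(t,\tau)=\operatorname{median}\Big\{\frac{2\gamma t-2}{2\gamma+1},\ \tau,\ \frac{2\gamma t+2}{2\gamma+1}\Big\}.$$

Suppose that $(a_0,b_0)=(0,0)$ and that a single signal of size $1/32$ occurs at time $0$. Table 1 gives the exact values obtained from (3.1), for small $\gamma$ and for the value $\gamma=3.5$ used in [5].

Table 1. The response $(a_k,b_k)$ to one signal.

| $k$ | $\gamma<1/2$ | $\gamma=3.5$ |
|---|---|---|
| 1 | $(1/32,\,0)$ | $(1/32,\,0)$ |
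| 2 | $(1/16,\,0)$ | $(1/16,\,0)$ |
| 3 | $(1/8,\,0)$ | $(1/8,\,0)$ |
| 4 | $(1/4,\,0)$ | $(1/4,\,0)$ |
| 5 | $(1/4,\,1/8)$ | $(1/4,\,1/8)$ |
| 6 | $(1/4,\,3/8)$ | $(1/4,\,23/64)$ |
| 7 | $(1/8,\,7/8)$ | $(9/64,\,289/512)$ |
| 8 | $(0,\,1/2)$ | $(0,\,9/16)$ |
| 9 | $(0,\,0)$ | $(0,\,31/128)$ |
| 10 | $(0,\,0)$ | $(0,\,0)$ |

The parameter changes the path, but in both cases the excursion takes place and ends at zero. Halving the signal only delays it by one step. Some starting point produces infinitely many excursions exactly when the tree encoded by $\theta$ has an infinite branch.
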